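# When Does Collaboration Help in Decentralized Multimodal Learning? A Minimax Characterization by the Lovász Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge devices with different sensors cannot simply pool their labeled data, and the guarantees of existing sheaf-based collaboration methods concern optimization. We determine when collaboration reduces worst-case prediction error. We consider $N$ clients that predict a common binary label from pairwise incomparable sets of modalities. Each has $n$ labeled samples and its own model class of VC dimension at most $d$. Two clients are adjacent if the joint law of their *unlabeled* inputs is known. Nothing else is assumed about how the modalities are related.

For $n\ge d$, the minimax average excess risk is of smaller order than the local rate $\sqrt{d/n}$ if and only if, after removing $o(N)$ clients, the Lovász number $\vartheta$ of this graph is $o(Nd/n)$. For fixed $n$ and $d$, the risk vanishes if and only if $\vartheta=o(N)$. We find the risk up to constants for all unit-disk graphs and for triangle-free near-Ramanujan graphs. The best networks of maximum degree $\Delta$ have risk of order $\min\{\sqrt{d/n},\Delta^{-1/2}\}$, when $N$ may be exponential in $d$. These upper bounds are information-theoretic. For linear heads on fixed encoders under squared loss, we give a decentralized sheaf filter with excess risk at most $\sqrt{8\vartheta d/(Nn)}$.

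**Index Terms.** Decentralized learning, multimodal federated learning, cellular sheaves, Lovász number, minimax risk.

## I. Introduction

Wireless systems increasingly predict events such as link blockage from cameras, LiDAR, positioning and radio measurements [1]. Labels are scarce at each device, which makes federated learning (FL) attractive. However, devices carry different sensors and run different models, so a labeled sample at one device is usually not a valid input at another. It is then unclear what the devices can learn from each other.

Several methods address this heterogeneity. Some align modalities on a public dataset [2]. Sheaf-DMFL [1], building on [3], removes both the server and the public dataset. It treats each modality combination as a task and couples neighboring tasks through a learned sheaf Laplacian. Later work aligns projected representations [4], or evaluates a sheaf penalty on shared pilot inputs [5]. The analyses in [1], [3], [5] concern convergence to stationary points, and generalization is listed as open in [5]. They do not show that collaboration predicts better than local training, nor which networks allow it to.

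Existing statistical theory uses other assumptions. Collaborative PAC learning [6] has a common input space and target. Multi-view learning assumes conditionally independent or redundant views [7], [8]. Analyses of federated distillation [9], [10] let all models read the same inputs. In networked information aggregation [11], agents with different features work on the same labeled examples.

In this work, we characterize when collaboration helps without any assumption of task similarity. The relevant network is the *co-observation graph*, which joins two clients when their inputs have been recorded together without labels. A public dataset covering all modalities gives the complete graph, and pairwise pilots give a sparse one. The answer is given by the Lovász number of this graph, introduced in [12] to bound zero-error capacity. We assume binary labels, one data law shared by all clients, and known unlabeled laws. Lower bounds also require incomparable modality sets. Our contributions are the following.

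- For every graph, we bound the minimax risk from both sides by one convex graph parameter. This gives a necessary and sufficient condition for an unbounded gain over local training (Theorem 1 and Corollary 1).
- For linear heads on fixed encoders under squared loss, we give a decentralized algorithm with a finite-sample guarantee (Theorem 2). On some instances it gains an unbounded factor, while every sheaf Laplacian penalty chosen from unlabeled data gains at most a constant (Proposition 1).
- We determine the risk up to constants for bipartite and planar graphs, unit-disk graphs, and triangle-free near-Ramanujan graphs (Theorems 3–5).
- We construct networks, of size exponential in $d$, that are optimal up to constants for a given degree. Degree $O(\varepsilon^{-2})$ and one label per client give excess risk $\varepsilon$ (Theorem 6).

For a general graph we determine the threshold for collaboration, but not the exact rate beyond it. Both of our bounds are attained, so neither can be improved in terms of the same parameter.

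The Lovász number has been used for labeling the vertices of a graph [13] and for bounding expectations of anticommuting observables [14]. To our knowledge, its role here is new. The proofs use Gaussian PAC-Bayes smoothing [15], early stopping [16], Assouad's method and additive secret sharing [17].

Section II gives the model and Section III the learning rules. Section IV states the general results, and Section V applies them to specific networks. Section VI concludes. All proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Multimodal Learning with Scarce Labels

Let $\mathcal V=[N]$ be the set of clients. A scene consists of $M$ modalities and a label, $(X_1,\dots,X_M,Y)\sim P$. For $U\subseteq[M]$, write $X_U=(X_k)_{k\in U}$. Client $i$ observes a nonempty set $\mathcal M_i$ of modalities. It has a class $\mathcal H_i$ of $\pm1$-valued functions of $X_{\mathcal M_i}$, with error $\ell_i(h)=P(h(X_{\mathcal M_i})\ne Y)$.

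Each client holds $n$ labeled samples, and different clients see different scenes. In addition, the unlabeled law of $X_U$ is known for each $U$ in a family $\mathcal U$. These laws may come from pilots, from a public dataset, or from better-equipped devices without labels.

A learner maps all of this information to classifiers $\hat h_i$, which need not lie in $\mathcal H_i$. The minimax risk is

$$
\mathfrak R=\sup_{\text{alphabets},\,(\mathcal H_i)}\ \inf_{\text{learner}}\ \sup_P\ \frac1N\sum_{i=1}^N\Big(\mathbb E\,\ell_i(\hat h_i)-\min_{h\in\mathcal H_i}\ell_i(h)\Big),
\tag{1}
$$

where each class has VC dimension at most $d$. Put $\delta=d/n$. Local empirical risk minimization has excess risk at most $C\sqrt\delta$ [18, Ch. 8], and this order is optimal for a single client when $n\ge d$. Throughout, $C$ and the constants in $\asymp$ are universal.

### B. The Co-observation Graph and Its Lovász Number

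The co-observation graph $\mathcal G=(\mathcal V,\mathcal E)$ joins $i\ne j$ if $\mathcal M_i\cup\mathcal M_j\subseteq U$ for some $U\in\mathcal U$. Every graph arises in this way, already with unimodal clients.

The theta body $\mathrm{TH}(\mathcal G)$ consists of the vectors $(\langle c,w_i\rangle^2)_{i\in\mathcal V}$, where $c,w_1,\dots,w_N$ are unit vectors and $w_i\perp w_j$ on every edge. The Lovász number is $\vartheta(\mathcal G)=\max_{x\in\mathrm{TH}(\mathcal G)}\sum_i x_i$. It equals $1$ for the complete graph and $N$ for the empty graph.

We use two facts from [19, Sec. 9.3]. The set $\mathrm{TH}(\mathcal G)$ is convex and compact. Also, for $y\in\mathbb R^N_{\ge0}$,

$$
\max_{x\in\mathrm{TH}(\mathcal G)}y^\top x=\min\big\{t:\ tI+Z\succeq\sqrt y\sqrt y^{\top}\big\},
\tag{2}
$$

where $Z$ ranges over symmetric matrices that vanish on the diagonal and on non-edges.

To treat irregular graphs, let $x^*$ be the unique maximizer of $\sum_i\log x_i$ over $\mathrm{TH}(\mathcal G)$, as in [20]. We call $x^*$ the *profile* of $\mathcal G$, and define

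$$
\tau=\frac1N\sum_{i=1}^N\sqrt{\min\{x_i^*,\delta\}}.
\tag{3}
$$

Always $\tau\le\min\{\sqrt\delta,\sqrt{\vartheta/N}\}$. Equality holds for vertex-transitive graphs, where $x_i^*=\vartheta/N$ by symmetry.

## III. Proposed Learning Framework

Call a symmetric $N\times N$ matrix $\Omega$ a *certificate* if $\Omega\succeq\mathbf 1\mathbf 1^\top$ and $\Omega_{ij}=0$ for all non-adjacent $i\ne j$. It acts as a task relation matrix, but depends only on the graph.

By (2), there is a certificate whose diagonal entries all equal $\vartheta$. For a $\Delta$-regular graph with adjacency matrix $A$, suppose that all eigenvalues except the largest have modulus at most $\lambda$. Then

$$
\Omega=\frac{N}{\Delta+\lambda}(A+\lambda I)
\quad\text{satisfies}\quad
\mathbf 1\mathbf 1^\top\preceq\Omega\preceq\mathbf 1\mathbf 1^\top+\frac{2\lambda N}{\Delta+\lambda}I.
\tag{4}
$$

In both rules below, we fix a certificate, a nonzero matrix $\Lambda\succeq0$ and a number $\mu\ge0$ such that

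$$
\Omega\preceq\Lambda+\mu I.
\tag{5}
$$

The choice $\Lambda=\Omega$, $\mu=0$ is always available.

### A. Arbitrary Model Architectures

Choose any input law $\tilde P$ that has the known unlabeled marginals. On the set of pairs $(i,h)$ with $h\in\mathcal H_i$, define the positive semidefinite matrix

$$
\tilde K_{(i,h),(j,h')}=\Lambda_{ij}\,\mathbb E_{\tilde P}[hh'].
$$

A vector $z$ selects one classifier for each client,

$$
h_i(z)=\arg\max_{h\in\mathcal H_i}\,(\tilde K^{1/2}z)(i,h),
$$

with ties broken in a fixed order. Let $\hat\ell(z)$ be the empirical error of these classifiers, averaged over all $Nn$ labeled samples. For parameters $\beta,\sigma>0$, the learner draws $z$ from the density

$$
\hat\pi(z)\propto\exp\big(-\beta\hat\ell(z)-\|z\|^2/(2\sigma^2)\big)
\tag{6}
$$

and outputs $(h_i(z))_i$. We do not claim that this rule is computationally efficient.

### B. Decentralized Sheaf Filtering for Linear Heads

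Suppose now that client $i$ fits a linear head $\omega_i$, under squared loss, on a fixed encoder $\psi_i(X_{\mathcal M_i})\in\mathbb R^{d_i}$ with $d_i\le d$. It whitens the encoder using its unlabeled law, so that $\mathbb E[\psi_i\psi_i^\top]=I$. The optimal head is then $b_i=\mathbb E[Y\psi_i]$, and the excess loss is $\|\omega_i-b_i\|^2$. The local estimate $\hat b_i$ is the sample mean of $Y\psi_i$.

The unlabeled laws define a cellular sheaf. The stalk at $i$ is $\mathbb R^{d_i}$, the stalk at an edge is the $L^2$ space of the paired inputs, and the restriction map is $P_{ij}\omega_i=\omega_i^\top\psi_i$. Only the products

$$
\Gamma_{ij}=P_{ij}^\top P_{ji}=\mathbb E[\psi_i\psi_j^\top]
$$

are stored, with $\Gamma_{ii}=I$.

**Algorithm 1: Certificate-Weighted Sheaf Filtering**

1. **Input:** a certificate $\Omega$, a step $0<\alpha\le1/\|\Omega\|$, and integers $R,Q\ge1$.
2. Each client sets $v_i\leftarrow\hat b_i$.
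3. For each of $Q$ passes:
   - Set $\omega_i\leftarrow0$.
   - For $R$ rounds, in parallel, send $v_i-\omega_i$ to the neighbors in $\mathcal G$ and update $\omega_i\leftarrow\omega_i+\alpha\sum_j\Omega_{ij}\Gamma_{ij}(v_j-\omega_j)$.
   - Set $v_i\leftarrow\omega_i$.
4. **Output:** the heads $\omega_i$.

Each message has at most $d$ entries. With the certificate (4) and $\alpha=1/N$, one pass applies $I-(L_{\mathcal F}/(\Delta+\lambda))^R$, where $L_{\mathcal F}$ is the sheaf Laplacian. The filter thus damps only the top of the spectrum, and does not require neighboring predictors to nearly agree.

## IV. Theoretical Analysis

We first state the assumptions.

**Assumption 1.** The modalities take values in finite sets of arbitrary size, and $Y\in\{\pm1\}$. Client $i$ has $n\ge1$ independent copies of $(X_{\mathcal M_i},Y)$, independent of the other clients' samples.

**Assumption 2.** The law of $X_U$ is known for each $U\in\mathcal U$, and each $\mathcal M_i$ lies in some $U\in\mathcal U$.

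**Assumption 3.** Each $\mathcal H_i$ has VC dimension at most $d$, where $d\ge1$.

**Assumption 4.** $\mathcal M_i\not\subseteq\mathcal M_j$ for all $i\ne j$.

Assumption 2 models abundant unlabeled data, and Remark 1 relaxes it for rule (6). Assumption 4 is used only in lower bounds. It allows any overlap short of inclusion, in which case labeled samples could be reused directly.

The analysis rests on three lemmas. The first shows that a certificate turns unlabeled edge data into a constraint on the label correlations of all clients together.

**Lemma 1.** For every certificate $\Omega$ and all functions $f_i$ of $X_{\mathcal M_i}$,

$$
\Big(\sum_i\mathbb E[Yf_i]\Big)^2\le\sum_{i,j}\Omega_{ij}\,\mathbb E[f_if_j].
$$

The second converts this constraint into a risk bound. Write $\|\Omega\|_1=\sum_{i,j}|\Omega_{ij}|$ and $\kappa=\frac1N\sum_i\sqrt{\Lambda_{ii}}$.

**Lemma 2.** Let Assumptions 1 and 3 and condition (5) hold. Suppose that $\tilde P$ is independent of the labeled samples, and that $|\mathbb E_{\tilde P}[hh']-\mathbb E_P[hh']|\le\eta$ for all $h\in\mathcal H_i$, $h'\in\mathcal H_j$ with $i=j$ or $ij\in\mathcal E$. For suitable $\beta$ and $\sigma$, depending only on $\kappa,d,N,n$, rule (6) has average excess risk at most

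$$
\sqrt{\frac\mu N+\frac{\eta\|\Omega\|_1}{N^2}}+C\sqrt\kappa\Big(\frac\delta N\Big)^{1/4}.
$$

Under Assumption 2 one may take $\eta=0$.

*Remark 1.* Suppose each vertex and edge has only $u$ unlabeled samples, independent of the labeled ones. The products $hh'$ have VC dimension $O(d)$. With probability $1-\zeta$, all their empirical means are therefore accurate to $\eta/2=C\sqrt{(d+\log(N/\zeta))/u}$. On this event, any law that matches them to within $\eta/2$ can serve as $\tilde P$. The failure event adds at most $\zeta$ to the risk. For the certificate (4), $\|\Omega\|_1=N^2$, so the total cost is at most $\sqrt\eta+\zeta$.

The third lemma turns orthogonal vectors into a hard learning problem. It allows unlimited communication and computation.

**Lemma 3.** Let Assumptions 1–4 hold. Partition the clients into groups of sizes $g_a$. Let $c$ and $w_a$ be unit vectors such that $w_a\perp w_{a'}$ whenever an edge joins two distinct groups $a,a'$. Put

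$$
\varepsilon_a=\tfrac14\min\big\{|\langle c,w_a\rangle|,\ \sqrt{\delta/g_a}\big\}.
$$

Then $\mathfrak R\ge\frac1{4N}\sum_ag_a\varepsilon_a$. In the setting of Section III-B, there are encoders for which every learner has worst-case average excess squared loss at least $\frac1{4N}\sum_ag_a\varepsilon_a^2$.

Lemmas 2 and 3 use the two sides of the duality (2). Together they give the main result.

**Theorem 1.** Under Assumptions 1–4, for every assignment of modalities and every family $\mathcal U$,

$$
\frac{\tau}{16}\ \le\ \mathfrak R\ \le\ C\sqrt{\tau\sqrt\delta}\ \le\ C\Big(\frac{\vartheta(\mathcal G)\,d}{Nn}\Big)^{1/4}.
$$

**Corollary 1.** Consider any sequence of networks satisfying Assumptions 1–4.

1. If $n\ge d$, then $\mathfrak R=o(\sqrt{d/n})$ if and only if there are sets $\mathcal S\subseteq\mathcal V$ with $|\mathcal S|=N-o(N)$ and $\vartheta(\mathcal G[\mathcal S])=o(Nd/n)$. For vertex-transitive graphs, this is equivalent to $n=o(dN/\vartheta(\mathcal G))$.
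2. If $n$ and $d$ are fixed, then $\mathfrak R\to0$ if and only if $\vartheta(\mathcal G)=o(N)$.

The proofs are in Appendices A and B. We next turn to the decentralized algorithm.

**Theorem 2.** Under Assumptions 1 and 2 and condition (5), Algorithm 1 with $T=\alpha R$ satisfies

$$
\frac1N\sum_i\mathbb E\|\omega_i-b_i\|^2\le\frac{1+\ln Q}{NT}+\frac{2\delta T\operatorname{tr}\Lambda}{N}+\delta(2T\mu)^{2Q}.
$$

In particular, a certificate with diagonal $\vartheta$, one pass, and $T=(2N\delta\vartheta)^{-1/2}$ give the bound $\sqrt{8\vartheta d/(Nn)}$ in $\lceil T\|\Omega\|\rceil$ rounds.

The penalty used in [1], [3] cannot replace this filter if its maps are chosen from unlabeled data. For squared loss and whitened encoders, that penalty gives

$$
\hat\omega=\arg\min_\omega\ \|\omega-\hat b\|^2+\omega^\top L_{\mathcal F}\omega,
\tag{7}
$$

where the regularization weight is absorbed into the restriction maps.

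**Proposition 1.** Let $N\le e^{n/32}$ and $d=1$, with unimodal clients whose full unlabeled joint law is known. There are an input law and encoders with the following property. For every sheaf on the complete graph chosen from that law alone, some label distribution gives (7) an average excess loss of at least $1/(16n)$.

On this instance, local training has loss at most $1/n$, and Algorithm 1 has loss at most $\sqrt{8/(Nn)}$. The proposition does not cover maps that depend on labels. We note, however, that minimizing (7) jointly over the maps returns $\hat\omega=\hat b$, since zero maps are feasible. Both results are proved in Appendix C.

## V. Use Case Studies

We now evaluate the risk analytically for four kinds of network. Assumptions 1–4 hold throughout, and the proofs are in Appendix D.

### A. Scenario I: Unpaired, Two-Tier and Planar Networks

**Theorem 3.** If $\mathcal G$ is $q$-colorable, then $\mathfrak R\ge\frac1{16}\min\{\sqrt\delta,q^{-1/2}\}$.

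Trees, planar graphs and even complete bipartite graphs therefore have $\mathfrak R\asymp\min\{1,\sqrt\delta\}$, the rate of local training. The same holds when each client knows only its own input law, however much the modality sets overlap. In that case, an unbounded gain requires additional structure in the data or the models.

### B. Scenario II: Geometric Networks

Place the clients at arbitrary points of the plane, and join those at distance at most $1$. Tile the plane with squares of side $2/3$, and let $s_j$ be the number of clients in the $j$th nonempty square. Put $\varphi(s)=\min\{1,\sqrt\delta,(\delta/s)^{1/4}\}$.

**Theorem 4.** For every such graph, $\mathfrak R\asymp\frac1N\sum_js_j\varphi(s_j)$.

Only the local density matters, and extending the network at constant density gives no further gain. For linear heads, the same proof gives the rate $\frac1N\sum_js_j\varphi(s_j)^2$. It is attained by using in each square whichever of Algorithm 1, local training and the zero head has the smallest bound.

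### C. Scenario III: Expander Networks

**Theorem 5.** If $\mathcal G$ is $\Delta$-regular with eigenvalue bound $\lambda$ as in (4), then

$$
\mathfrak R\le\sqrt{2\lambda/\Delta}+C(\delta/N)^{1/4}.
$$

If $\mathcal G$ is also triangle-free and $\lambda\le3\sqrt\Delta$, then

$$
\mathfrak R\asymp\min\Big\{1,\ \sqrt{\frac dn},\ \Delta^{-1/4}+\Big(\frac d{Nn}\Big)^{1/4}\Big\}.
$$

The second case includes the large non-bipartite Ramanujan graphs of [21]. Here $d$ is compared with the number of labels in the whole network, so distant labels are useful.

For linear heads, use the certificate (4) in Theorem 2, with $T=\min\{1/(4\mu),(\delta N)^{-1/2}\}$ and $Q=\lceil\log_4(2+\delta N)\rceil$. The excess loss is then $O\big((1+\ln Q)(\lambda/\Delta+\sqrt{\delta/N})\big)$.

### D. Scenario IV: Optimal Pairing under a Degree Budget

**Theorem 6.** Every graph of maximum degree at most $\Delta$ has $\mathfrak R\ge\frac1{16}\min\{\sqrt\delta,(\Delta+1)^{-1/2}\}$. Conversely, let $s\ge2$, and let $\mathcal G$ be the line graph of an $s$-regular bipartite graph of girth at least $Cd\log s$. Then $\mathcal G$ has degree $2(s-1)$, and for every $n\ge1$,

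$$
\mathfrak R\le\min\{C\sqrt\delta,\ 14/\sqrt s\}.
$$

Such graphs exist [22], but their size is exponential in $d$. Each client belongs to two cliques, as each symbol belongs to two local codes in a Tanner code [23]. Degree of order $\varepsilon^{-2}$ then gives excess risk $\varepsilon$ from one label per client. The triangle-free expanders of Theorem 5 need degree of order $\varepsilon^{-4}$.

This construction also shows that both sides of Theorem 1 are sharp. The line graph and a disjoint union of $s$-cliques are both $s$-colorable and both partition into $s$-cliques. Hence both have the profile $x_i^*=1/s$. For $1/s\le\delta\le s$, the first has risk of order $\tau$ by Theorem 6, and the second has risk of order $\sqrt{\tau\sqrt\delta}$ by Theorem 4.

## VI. Conclusion

For clients with incomparable modality sets and a common binary label, the Lovász number of the co-observation graph decides whether collaboration can beat local training in the worst case. The matrix that certifies a gain also supplies the weights of a decentralized filter for linear heads. Two questions remain open: the exact rate on an arbitrary graph, and whether the optimal degree in Theorem 6 can be reached with polynomially many clients.

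## Appendix

### A. Proofs of Lemmas

*1) Proof of Lemma 1.* By Cauchy–Schwarz and $Y^2=1$, the left side is at most $\mathbb E(\sum_if_i)^2$. Now apply $\mathbf 1\mathbf 1^\top\preceq\Omega$ to the vector $(f_i)_i$ inside the expectation. ∎

*2) Proof of Lemma 2.* Let $\rho$ be the first term of the claimed bound. Put $b(i,h)=\mathbb E[Yh]$, so that $\ell_i(h)=(1-b(i,h))/2$.

*Decomposition.* For a vector $f$ indexed by the pairs $(i,h)$, put $f_i=\sum_hf(i,h)h$ and $|f|=\max_i\sum_h|f(i,h)|$. Lemma 1, the support of $\Omega$, and (5) give

$$
\langle b,f\rangle^2\le\sum_{i,j}\Omega_{ij}\mathbb E_{\tilde P}[f_if_j]+\eta\|\Omega\|_1|f|^2\le f^\top\tilde Kf+N^2\rho^2|f|^2.
$$

Hence $\langle b,f\rangle\le\|\tilde K^{1/2}f\|+N\rho|f|$ for all $f$. The right side is the support function of a sum of two compact convex sets, so $b$ belongs to that sum:

$$
b=\tilde K^{1/2}v+r,\qquad\|v\|\le1,\qquad\sum_i\max_h|r(i,h)|\le N\rho.
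$$

*A good distribution of $z$.* Let $z\sim\pi_v=\mathcal N(v,\sigma^2I)$. Then $\tilde K^{1/2}z=b-r+\sigma\Xi$ with $\Xi\sim\mathcal N(0,\tilde K)$. Let $h_i^*$ be optimal in $\mathcal H_i$. The definition of $h_i(z)$ gives

$$
b(i,h_i^*)-b(i,h_i(z))\le2\max_h|r(i,h)|+\sigma\big(\max_h\Xi(i,h)-\Xi(i,h_i^*)\big).
$$

The process $\Xi(i,\cdot)$ has covariance $\Lambda_{ii}\mathbb E_{\tilde P}[hh']$. Dudley's inequality for VC classes [18, Ch. 8] gives $\mathbb E\max_h\Xi(i,h)\le C_0\sqrt{\Lambda_{ii}d}$, with $C_0$ universal. Write $\ell(z)=\frac1N\sum_i\ell_i(h_i(z))$ and $\ell^*=\frac1N\sum_i\ell_i(h_i^*)$. Then

$$
\mathbb E_{\pi_v}\ell-\ell^*\le\rho+\tfrac12C_0\sigma\kappa\sqrt d.
\tag{8}
$$

*Selection.* Let $m=Nn$ and $\pi_0=\mathcal N(0,\sigma^2I)$. The Donsker–Varadhan inequality gives

$$
\beta\,\mathbb E_{\hat\pi}(\ell-\hat\ell)\le\mathrm{KL}(\hat\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^{\beta(\ell-\hat\ell)}.
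$$

For fixed $z$, $\hat\ell(z)$ is an average of $m$ independent variables in $[0,1]$, and its mean is $\ell(z)$. By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $\beta^2/(8m)$.

The measure $\hat\pi$ minimizes $\mathbb E_\pi\hat\ell+\mathrm{KL}(\pi\|\pi_0)/\beta$ over $\pi$. Comparing it with $\pi_v$ yields

$$
\mathbb E\,\mathbb E_{\hat\pi}\ell\le\mathbb E_{\pi_v}\ell+\frac1{2\sigma^2\beta}+\frac\beta{8m}.
$$

Take $\beta=2\sqrt m/\sigma$ and $\sigma^{-2}=C_0\kappa\sqrt{dm}$. By (8), the excess risk is at most $\rho+\sqrt{C_0\kappa}\,(d/m)^{1/4}$. ∎

*3) Proof of Lemma 3.*

*Signals.* Let $\xi$ be a standard Gaussian vector, $J$ uniform on $[d]$, and $\zeta_a$ random signs, all independent. Put $Y=\operatorname{sgn}\langle c,\xi\rangle$. The correlation of $Y$ with $\operatorname{sgn}\langle w_a,\xi\rangle$ is $\frac2\pi\arcsin\langle c,w_a\rangle$, whose modulus is at least $\varepsilon_a$. We can therefore choose the mean of $\zeta_a$ so that $\mathbb E[Y\zeta_a\operatorname{sgn}\langle w_a,\xi\rangle]=\varepsilon_a$.

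For an array of signs $\theta=(\theta_{a,j})$, define

$$
V_a=\theta_{a,J}\,\zeta_a\operatorname{sgn}\langle w_a,\xi\rangle.
$$

Given $J$, both $V_a$ and $Y$ are unbiased signs. Therefore

$$
P_\theta(J=j,V_a=v,Y=y)=\frac{1+\varepsilon_a\theta_{a,j}vy}{4d}.
\tag{9}
$$

*Modalities.* For each client $i$ in group $a$, encode $(J,V_a)$ as an element of $\mathbb Z_{2d}$. Split it into $|\mathcal M_i|$ shares, uniform subject to having this sum, using independent randomness for each client. Place one share in each modality of $\mathcal M_i$. Let $X_k$ be the list of shares placed in modality $k$.

An incomplete set of shares is uniform and independent of the signals and of the other clients' shares. Thus $X_U$ consists of the signals of the clients with $\mathcal M_i\subseteq U$, together with independent noise. This has two consequences.

- For $U\in\mathcal U$, these clients form a clique. The vectors $w_a$ of their groups are orthogonal, so the corresponding $V_a$ are independent unbiased signs, independent of $J$. Hence no unlabeled law given to the learner depends on $\theta$.
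- By Assumption 4, client $i$ sees only its own pair $(J,V_a)$ and noise.

*Risk.* Let $\mathcal H_i=\{t_JV_a:t\in\{\pm1\}^d\}$. This class has VC dimension at most $d$ and contains the Bayes classifier $\theta_{a,J}V_a$. By (9), every classifier $h$ has excess risk $\varepsilon_aP_\theta(h\ne\theta_{a,J}V_a)$.

Flipping $\theta_{a,j}$ changes the law of only the $ng_a$ labeled samples of group $a$. Bounding the Kullback–Leibler divergence of each sample by its $\chi^2$ divergence, the total divergence is at most

$$
\frac{ng_a}{d}\cdot\frac{4\varepsilon_a^2}{1-\varepsilon_a^2}\le\frac4{15}.
$$

By Pinsker's inequality, the total variation distance is below $1/2$. For uniform $\theta$, every estimator of $\theta_{a,j}$ therefore errs with probability at least $1/4$. One such estimator is $\hat h_iV_a$, evaluated at a fresh input with $J=j$. Client $i$ thus has expected excess risk at least $\varepsilon_a/4$, which proves the first claim.

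For squared loss, take $\psi_i=\sqrt d\,V_ae_J$, which is whitened. Then $b_i=\varepsilon_a\theta_{a,\cdot}/\sqrt d$. Each sign error in $\omega_i$ costs at least $\varepsilon_a^2/d$, which proves the second claim. ∎

### B. Proofs of Theorem 1 and Corollary 1

*1) Proof of Theorem 1.* The lower bound is Lemma 3, applied to singleton groups and vectors representing $x^*$.

For the upper bound, $x^*$ is positive because $\mathbf 1/N\in\mathrm{TH}(\mathcal G)$. First-order optimality gives

$$
\sum_ix_i/x_i^*\le N\quad\text{for all }x\in\mathrm{TH}(\mathcal G).
\tag{10}
$$

Apply (2) with $y_i=1/(Nx_i^*)$ to obtain $I+Z\succeq\sqrt y\sqrt y^\top$. Multiplying on both sides by $\operatorname{diag}(y)^{-1/2}$ gives a certificate with $\Omega_{ii}=Nx_i^*$.

Let $\mathcal S=\{i:x_i^*\le\delta\}$ and $N'=|\mathcal S|$. Clients outside $\mathcal S$ train locally. Their total excess risk is at most $C(N-N')\sqrt\delta\le CN\tau$.

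If $N'>0$, the restriction of $\Omega$ to $\mathcal S$ is a certificate for $\mathcal G[\mathcal S]$. Apply Lemma 2 to these clients, with $\Lambda$ equal to this restriction and $\mu=\eta=0$. Since $\kappa\le N^{3/2}\tau/N'$, their total excess risk is at most

$$
CN'\Big(\frac{N^{3/2}\tau}{N'}\Big)^{1/2}\Big(\frac\delta{N'}\Big)^{1/4}\le CN\sqrt\tau\,\delta^{1/4}.
$$

Add the two bounds and use $\tau\le\sqrt\delta$. The last inequality of the theorem follows from $\tau\le\sqrt{\vartheta/N}$. ∎

*2) Proof of Corollary 1.* Put $\gamma=\tau/\sqrt\delta\le1$. By Theorem 1, $\mathfrak R/\sqrt\delta\to0$ if and only if $\gamma\to0$. Restricting a representation, or extending it by new orthogonal vectors, shows that

$$
\vartheta(\mathcal G[\mathcal S])=\max_{x\in\mathrm{TH}(\mathcal G)}\sum_{i\in\mathcal S}x_i.
$$

For every $\mathcal S$, Cauchy–Schwarz then gives

$$
\gamma\le\frac{N-|\mathcal S|}N+\sqrt{\frac{\vartheta(\mathcal G[\mathcal S])}{N\delta}}.
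$$

Conversely, take $\mathcal S=\{i:x_i^*\le\gamma\delta\}$. Then (3) gives $N-|\mathcal S|\le\sqrt\gamma N$, and (10) gives $\vartheta(\mathcal G[\mathcal S])\le\gamma N\delta$. For vertex-transitive graphs, $\gamma^2=\min\{1,\vartheta/(N\delta)\}$. This proves the first claim.

For the second claim, sufficiency follows from Theorem 1. For necessity, apply Lemma 3 to singleton groups and a maximizer $x$ of $\sum_ix_i$. Since $0\le x_i\le1$, it gives $\mathfrak R\ge\min\{1,\sqrt\delta\}\,\vartheta/(16N)$. ∎

### C. Proofs of Theorem 2 and Proposition 1

*1) Proof of Theorem 2.* For the analysis, define $\Gamma_{ij}=\mathbb E[\psi_i\psi_j^\top]$ for all pairs. Let $K$ and $K'$ have blocks $\Omega_{ij}\Gamma_{ij}$ and $\Lambda_{ij}\Gamma_{ij}$. For $f_i=\omega_i^\top\psi_i$, we have $\omega^\top K\omega=\mathbb E\sum_{i,j}\Omega_{ij}f_if_j$. Lemma 1, whitening and (5) therefore give

$$
bb^\top\preceq K\preceq\|\Omega\|I,\qquad K\preceq K'+\mu I,\qquad K'\succeq0,\qquad\operatorname{tr}K'\le d\operatorname{tr}\Lambda.
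$$

The algorithm outputs $p(K)^Q\hat b$, where $p(x)=1-(1-\alpha x)^R$. On the spectrum of $K$, we have $0\le p(x)\le\min\{1,Tx\}$ and $1-p(x)\le e^{-Tx}$.

Since $bb^\top\preceq K$, the squared bias is at most

$$
\max_{x\in\operatorname{spec}K}x\,(1-p(x)^Q)^2\le\sup_{x\ge0}\,x\min\{1,Qe^{-Tx}\}^2\le\frac{1+\ln Q}T.
$$

The last step follows by splitting at $Tx=1+\ln Q$, beyond which $xe^{-2Tx}$ decreases.

The clients' samples are independent, so $\operatorname{Cov}(\hat b)\preceq I/n$. The variance is thus at most $\operatorname{tr}p(K)^{2Q}/n$. Eigenvalues $x\le2\mu$ contribute at most $Nd(2T\mu)^{2Q}$ to this trace. Each eigenvalue $x>2\mu$ contributes at most $Tx\le2T(x-\mu)$. By Weyl's inequality, the sum of $(x-\mu)_+$ over all eigenvalues is at most $\operatorname{tr}K'$. Adding the terms and dividing by $N$ proves the bound.

The special case uses $\Lambda=\Omega$, $\mu=0$, $R=\lceil T\|\Omega\|\rceil$ and $\alpha=T/R$. ∎

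*2) Proof of Proposition 1.* Put $r=8n$. There are vectors $w_i\in\{\pm r^{-1/2}\}^r$ with $|\langle w_i,w_j\rangle|\le1/8$ for $i\ne j$. Indeed, by Hoeffding's inequality a random choice fails with probability at most $N(N-1)e^{-n/16}<1$.

Let $\xi$ be uniform on $\{\pm1\}^r$, and put $X_i=\psi_i=\langle w_i,\xi\rangle$. Let $Y=\xi_l$ for an unknown index $l$. For uniform $l$, the average of $bb^\top$ is $\Gamma/r$. Each $\hat b_i$ has variance $(1-1/r)/n\ge4/r$.

The estimator is $S\hat b$, where $S=(I+L_{\mathcal F})^{-1}$. Replace each restriction map by its norm to obtain a scalar sheaf Laplacian $L'$. Write $I+L_{\mathcal F}=D-O$ and $I+L'=D-O'$, where $D$ is their common diagonal. Then $|O|\le O'$ entrywise.

Since $D-O'\succ0$ and $O'$ is nonnegative, $D^{-1}O'$ has spectral radius below one. The Neumann series gives $|S|\le(I+L')^{-1}$ entrywise, so $\sum_{i,j}|S_{ij}|\le N$.

Put $t=\operatorname{tr}S/N$. Then $\operatorname{tr}(S\Gamma)\le N(t+1/8)$ and $\operatorname{tr}S^2\ge Nt^2$. Averaged over $l$, the excess loss per client is at least

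$$
\frac1r\Big(1-2\big(t+\tfrac18\big)+4t^2\Big)\ge\frac1{2r}=\frac1{16n}.\qquad∎
$$

### D. Proofs of Theorems 3–6

*1) A lower bound for colored cells.* Partition the clients into cells of sizes $s_j$. Color the cells with $q$ colors so that no edge joins distinct cells of the same color. We claim that

$$
\mathfrak R\ge\frac1{16\sqrt{2q}}\cdot\frac1N\sum_js_j\varphi(s_j).
\tag{11}
$$

Give the colors mutually orthogonal $N$-dimensional subspaces, containing unit vectors $c_1,\dots,c_q$. Put $c=q^{-1/2}\sum_tc_t$. Split a cell of size $s$ and color $t$ into $l=\min\{s,\lceil\sqrt{s/\delta}\rceil\}$ groups, each of size at most $2s/l$. Assign these groups orthonormal vectors in subspace $t$, each with inner product $l^{-1/2}$ with $c_t$.

Lemma 3 applies. Since $\min\{s,\sqrt{s/\delta}\}\le l\le2\max\{1,\sqrt{s/\delta}\}$, each of these groups has

$$
4\varepsilon_a\ge\min\big\{(ql)^{-1/2},\sqrt{\delta l/(2s)}\big\}\ge\varphi(s)/\sqrt{2q}.
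$$

This proves (11).

*2) Proof of Theorem 3.* Apply Lemma 3 to singleton groups, with $w_i=e_{\mathrm{color}(i)}$ and $c=\mathbf 1/\sqrt q$. ∎

*3) Proof of Theorem 4.* Color the squares by their coordinates modulo $3$. Distinct squares of one color are at distance at least $4/3$, so (11) holds with $q=9$.

Each square is a clique. Within a square of size $s$, Lemma 2 with $\Omega=\Lambda=\mathbf 1\mathbf 1^\top$ gives risk $C(\delta/s)^{1/4}$. Local training gives $C\sqrt\delta$, and every rule gives at most $1$. Using the rule with the smallest bound proves the upper bound. ∎

*4) Proof of Theorem 5.* The upper bound follows from (4) and Lemma 2 with $\Lambda=\mathbf 1\mathbf 1^\top$.

For the lower bound, we use vectors of the type in [24]. Put $z_i=e_i-\Delta^{-1/2}\sum_{j\sim i}e_j$. Then $\|z_i\|^2=2$, and triangle-freeness gives $\langle z_i,z_j\rangle=-2/\sqrt\Delta$ on edges. Let $c$ be a unit vector orthogonal to all $z_i$, and normalize $z_i+(4/\Delta)^{1/4}c$ to obtain $w_i$.

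These vectors are orthogonal on edges, and $\langle c,w_i\rangle^2=1/(1+\sqrt\Delta)$. Lemma 3 gives $\mathfrak R\ge\frac1{16}\min\{\sqrt\delta,(1+\sqrt\Delta)^{-1/2}\}$. Also, (11) with a single cell gives $\mathfrak R\ge\varphi(N)/(16\sqrt2)$. The larger of these two bounds has the stated order. ∎

*5) Proof of Theorem 6.* The lower bound follows from Theorem 3 with $q=\Delta+1$. For the upper bound, let $B$ be the bipartite graph, whose edges are the clients.

*Reduction to linear heads.* By Haussler's bound [25], $\mathcal H_i$ has a subset of size at most $D=e(d+1)(2es)^d$ that approximates every member with disagreement probability at most $1/s$. Let $\psi_i$ be an orthonormal basis of the span of this subset in $L^2$. Define $b_i,\hat b_i,\Gamma_{ij}$ as in Section III-B.

Given an estimate $\omega_i$, choose the member $h$ of the subset that maximizes $\mathbb E[h\,\omega_i^\top\psi_i]$. Its excess risk is at most $\|\omega_i-b_i\|+1/s$. It therefore suffices to prove

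$$
\mathbb E\|\omega-b\|^2\le161N/s.
\tag{12}
$$

Put $k=\lceil\log_2(Ds)\rceil$. By the choice of $C$, the girth of $B$ is at least $2k+2$.

*Local constraints.* Each vertex of $B$ defines a clique $\mathcal C$ of $s$ clients, with known Gram matrix $\Gamma_{\mathcal C}$. Let $\Pi_{\mathcal C}$ project onto its eigenvalues above $16$. Lemma 1, applied to the clique, gives $b_{\mathcal C}b_{\mathcal C}^\top\preceq\Gamma_{\mathcal C}$. Hence $\|(I-\Pi_{\mathcal C})b_{\mathcal C}\|^2\le16$.

Let $\Pi_1$ and $\Pi_2$ be the direct sums of these projections over the two sides of $B$. Then

$$
\|(I-\Pi_a)b\|^2\le16N/s,\qquad a=1,2.
\tag{13}
$$

Moreover, $\Pi_{\mathcal C}\preceq\Gamma_{\mathcal C}/16$, so its diagonal blocks are at most $I/16$. Every $x$ in its range thus satisfies $\|x_i\|\le\|x\|/4$ for each $i\in\mathcal C$.

*Few directions nearly satisfy both constraints.* Let $x$ and $y$ lie in the ranges of $\Pi_1$ and $\Pi_2$, and suppose one of them is supported on a forest in $B$. Root the forest, and assign each edge to its endpoint farther from the root. Each vertex receives at most one edge. The part of $x$ on edges assigned to side 1 then has norm at most $\|x\|/4$, and likewise for $y$ on side 2. Therefore

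$$
|\langle x,y\rangle|\le\tfrac12\|x\|\|y\|.
\tag{14}
$$

Start from a coordinate vector $v_0$, and put $v_1=\Pi_1v_0$, $v_2=\Pi_2v_1$, and so on alternately. The vector $v_r$ is supported within distance $r$ in $\mathcal G$ of the starting client. For $r\le k$, these clients form a tree in $B$, by the girth bound.

For $1\le r\le k$, (14) gives

$$
\|v_{r+1}\|^2=\langle v_{r+1},v_r\rangle\le\tfrac12\|v_{r+1}\|\|v_r\|.
$$

With $\Theta=\Pi_1\Pi_2\Pi_1$, it follows that $v_0^\top\Theta^kv_0=\|v_{k+1}\|^2\le4^{-k}$. Let $\Pi$ project onto the eigenvalues of $\Theta$ that are at least $1/2$. Then

$$
\operatorname{rank}\Pi\le2^k\operatorname{tr}\Theta^k\le ND2^{-k}\le N/s.
$$

*The estimator.* Take $\omega=\Pi\hat b$. Its variance is at most $\operatorname{rank}\Pi/n\le N/s$. Since $I-\Pi\preceq2(I-\Theta)$, its squared bias is at most

$$
2\|(I-\Pi_1)b\|^2+2\|(I-\Pi_2)\Pi_1b\|^2\le2(1+4)\frac{16N}s,
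$$

by (13) and the triangle inequality. This proves (12). ∎

## References

[1] A. Ghalkha, Z. Tian, C. Ben Issaid, and M. Bennis, "Sheaf-based decentralized multimodal learning for next-generation wireless communication systems," arXiv:2506.22374, 2025.

[2] Q. Yu, Y. Liu, Y. Wang, K. Xu, and J. Liu, "Multimodal federated learning via contrastive representation ensemble," in *Proc. ICLR*, 2023.

[3] C. Ben Issaid, P. Vepakomma, and M. Bennis, "Tackling feature and sample heterogeneity in decentralized multi-task learning: A sheaf-theoretic approach," arXiv:2502.01145, 2025.

[4] M. Badi, C. Ben Issaid, and M. Bennis, "Communication-efficient and robust multi-modal federated learning via latent-space consensus," arXiv:2603.19067, 2026.

[5] G. D'Acunto *et al.*, "Sheaf-based federated representation learning," arXiv:2608.10016, 2026.

[6] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao, "Collaborative PAC learning," in *Proc. NeurIPS*, 2017.

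[7] A. Blum and T. Mitchell, "Combining labeled and unlabeled data with co-training," in *Proc. COLT*, 1998.

[8] S. M. Kakade and D. P. Foster, "Multi-view regression via canonical correlation analysis," in *Proc. COLT*, 2007.

[9] A. Afonin and S. P. Karimireddy, "Towards model agnostic federated learning using knowledge distillation," in *Proc. ICLR*, 2022.

[10] S. Park, K. Hong, and G. Hwang, "A kernel perspective on distillation-based collaborative learning," arXiv:2410.17592, 2024.

[11] M. Kearns, A. Roth, and E. Ryu, "Networked information aggregation via machine learning," arXiv:2507.09683, 2025.

[12] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[13] R. Shivanna and C. Bhattacharyya, "Learning on graphs using orthonormal representation is statistically consistent," in *Proc. NeurIPS*, 2014.

[14] M. B. Hastings and R. O'Donnell, "Optimizing strongly interacting fermionic Hamiltonians," in *Proc. STOC*, 2022.

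[15] J. Langford and J. Shawe-Taylor, "PAC-Bayes & margins," in *Proc. NeurIPS*, 2002.

[16] Y. Yao, L. Rosasco, and A. Caponnetto, "On early stopping in gradient descent learning," *Constr. Approx.*, vol. 26, 2007.

[17] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," in *Proc. CRYPTO*, 1988.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] K. Marton, "On the Shannon capacity of probabilistic graphs," *J. Combin. Theory Ser. B*, vol. 57, 1993.

[21] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[22] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, vol. 12, 1963.

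[23] R. M. Tanner, "A recursive approach to low complexity codes," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[24] C. Carlson, A. Kolla, R. Li, N. Mani, B. Sudakov, and L. Trevisan, "Lower bounds for Max-Cut in $H$-free graphs via semidefinite programming," *SIAM J. Discrete Math.*, vol. 35, 2021.

[25] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.
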